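# ATRO Generalizes without an Attack Term: Bounds Free of the Input Dimension and the Attack Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper improves the generalization error bound for *adversarial training with a rejection option* (ATRO). The known bound for linear models adds an *attack term* of order $\varepsilon Wd^{1/q}/\sqrt n$ to the non-adversarial Rademacher complexities, and such a term is commonly regarded as unavoidable. We replace it by an absolute constant over $\sqrt n$. The new bound holds for every distribution and every bounded perturbation set, and its leading coefficient is optimal. We then treat the exact adversarial loss, in which a single perturbation attacks both the classifier and the rejection function, and we allow both to be ReLU networks. For $\ell_s$ attacks with $1<s\le\infty$, we obtain an $n^{-1/2}$ bound that depends on neither the input dimension nor the radius. No such bound holds for $\ell_1$ attacks: with $k\ge6$ first-layer units, the exact rate is $n^{-2/(k-1)}$.

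## 1 Introduction

An accurate classifier can often be made to fail by a small change of its input. *Adversarial training* addresses this by minimizing the worst loss over the allowed perturbations (Madry et al., 2018). *Learning with a rejection option* offers a second safeguard, since the model may decline to predict at a fixed cost (Cortes et al., 2016).

Kato, Cui and Fukuhara (2020) combine the two ideas in ATRO. Their main theorem bounds the generalization error of linear models under $\ell_\infty$ attacks, and it has three limitations. The bound grows linearly in the radius $\varepsilon$ and polynomially in the dimension $d$. It concerns a relaxed loss in which two attackers act separately. It does not cover neural networks.

We make two contributions. First, we remove the attack term for the same models and the same loss (Theorem 1). The proof rests on a contraction inequality that permits an arbitrary offset and keeps the leading constant equal to one. Second, we extend the conclusion to the exact loss and to ReLU networks (Theorem 2), and we show that among $\ell_s$ attacks this extension fails precisely at $s=1$ (Theorem 3).

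The closest earlier results are the following. The attack term goes back to Khim and Loh (2018) and Yin et al. (2019). Awasthi et al. (2020) give its sharpest form, with a lower bound of the same order, and it has since guided the choice of regularizers (Tsilivis et al., 2024). These lower bounds concern the worst-case *margin*, before a loss is applied. We show that they do not carry over to the loss.

It is well known that an attack shifts a linear score by a constant. This fact is used for VC bounds by Cullina et al. (2018) and for calibration with rejection by Shah et al. (2024). Combined with the chain rule of Chu and Raginsky (2023), it would give a dimension-free bound for bounded data, with a larger leading constant and a term proportional to the largest score. Theorem 1(a) needs no boundedness and has neither cost.

For networks, Mustafa et al. (2022) and Xiao et al. (2024) bound the exact adversarial loss. The bound of Xiao et al. is proportional to the Euclidean norm of the perturbed input, which contains $\varepsilon\sqrt d$ for $\ell_\infty$ attacks. Their dependence on the network size is better than ours. To our knowledge, no earlier bound is free of both $d$ and $\varepsilon$.

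## 2 Problem Setting

Let $\mathcal S=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution on $\mathbb R^d\times\{-1,+1\}$. For a function class $\mathcal G$, put
$$\mathfrak R_{\mathcal S}(\mathcal G)=\frac1n\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\sigma_ig(x_i,y_i),$$
where the $\sigma_i$ are independent uniform signs. The exponents $p,q\in[1,\infty]$ are conjugate, and $\delta\in(0,1)$. The letter $C$ denotes an absolute constant, and $C_s,C_k$ depend only on their subscripts.

### 2.1 Adversarial Attack

The attacker knows the model and replaces $x$ by $x+a$, where $a$ lies in a nonempty bounded set $\Delta\subset\mathbb R^d$. An $\ell_s$ attack uses $\Delta=\varepsilon\mathbb B_s$, where $\mathbb B_s$ is the unit $\ell_s$ ball. Kato et al. take $s=\infty$.

### 2.2 Adversarial Losses with a Rejection Option

A model is a pair $(r,f)$. It rejects $x$ at cost $c\in(0,1/2)$ if $r(x)\le0$, and otherwise predicts $\operatorname{sgn}f(x)$. The target loss is
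$$\mathcal L_{0\text{-}1\text{-}c}=\mathbb 1_{yf(x)\le0}\,\mathbb 1_{r(x)>0}+c\,\mathbb 1_{r(x)\le0},$$
and $\widetilde{\mathcal L}_{0\text{-}1\text{-}c}$ is its supremum over $x+\Delta$.

Let $\Phi,\Psi$ be nondecreasing, convex, $L$-Lipschitz upper bounds on $\mathbb 1_{u\ge0}$, and let $\alpha,\beta>0$. The ATRO surrogate is
$$\widetilde{\mathcal L}_{\rm conv}=\Phi\Big(\frac\alpha2\sup_{a\in\Delta}(r-yf)(x+a)\Big)+c\,\Psi\Big(\beta\sup_{a\in\Delta}\big(-r(x+a)\big)\Big).$$
Its truncation at a level $M\ge1$ is $\widetilde{\mathcal L}_M=\min(\widetilde{\mathcal L}_{\rm conv},M)$. Thus $\widetilde{\mathcal L}_{0\text{-}1\text{-}c}\le\widetilde{\mathcal L}_M\le\widetilde{\mathcal L}_{\rm conv}$. For each adversarial loss $\widetilde{\mathcal L}_\bullet$, we write $\widetilde R_\bullet$ for its expectation and $\widehat R_\bullet$ for its sample mean.

### 2.3 The Existing Bound

Let $r(x)=\langle x,\theta\rangle$, $f(x)=\langle x,\gamma\rangle$ and $\zeta(y)=y\theta-\gamma$, so that $r(x)-yf(x)=y\langle x,\zeta(y)\rangle$. Let $\mathcal W$ be the set of models with $\|\zeta(\pm1)\|_p\le W$. This condition implies $\|\theta\|_p,\|\gamma\|_p\le W$. Put $L_0=L(\alpha/2+\beta c)$, and define the *clean complexity*
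$$\mathfrak C_{\mathcal S}=\frac{\alpha L}2\,\mathfrak R_{\mathcal S}\big(\{\langle x,\zeta(y)\rangle:\|\zeta(\pm1)\|_p\le W\}\big)+\beta cL\,\mathfrak R_{\mathcal S}\big(\{\langle x,\theta\rangle:\|\theta\|_p\le W\}\big).$$

Theorem 1 of Kato et al. states that, with probability at least $1-\delta$,
$$\widetilde R_{\rm conv}\le\widehat R_{\rm conv}+\mathfrak C_{\mathcal S}+\frac{2\varepsilon Wd^{1/q}}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
Their proof truncates the loss at $M=1$, and the estimate it yields is
$$\mathfrak R_{\mathcal S}\big(\{\widetilde{\mathcal L}_1\}\big)\le\mathfrak C_{\mathcal S}+\frac{L_0\,\varepsilon Wd^{1/q}}{\sqrt n}.\tag{2}$$
Passing from (2) to a risk bound multiplies the right side by the symmetrization factor 2. This factor is missing from (1), and Remark 1 shows that it is necessary. We therefore compare our result with (2).

## 3 Generalization Error Bounds without an Attack Term

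We first explain why the attack term should disappear. We then state the bounds for linear models and for neural networks.

### 3.1 Motivation

For linear models,
$$\widetilde{\mathcal L}_{\rm conv}=\Phi\Big(\frac\alpha2\big(y\langle x,\zeta(y)\rangle+b_y\big)\Big)+c\,\Psi\big(\beta(-\langle x,\theta\rangle+b_0)\big),\tag{3}$$
where $b_y=\sup_{a\in\Delta}y\langle a,\zeta(y)\rangle$ and $b_0=\sup_{a\in\Delta}\langle -a,\theta\rangle$. The attack thus enters through three numbers.

The usual argument removes $\Phi$ and $\Psi$ by contraction and then pays for the size of these numbers. A very large offset, however, only saturates a truncated loss. We therefore keep the offsets inside the loss.

### 3.2 Generalization Error Bounds for Linear Classifiers and Rejection Functions

**Theorem 1.**

**(a)** *For every sample, the class of losses $\widetilde{\mathcal L}_M$, taken over all $(r,f)\in\mathcal W$ and all nonempty bounded $\Delta$, satisfies*
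$$\mathfrak R_{\mathcal S}\big(\{\widetilde{\mathcal L}_M\}\big)\le\mathfrak C_{\mathcal S}+\frac{107M}{\sqrt n}.\tag{4}$$
*Hence, for every distribution, with probability at least $1-\delta$, all such $(r,f)$ and $\Delta$ satisfy*
$$\widetilde R_{0\text{-}1\text{-}c}\le\widetilde R_M\le\widehat R_M+2\mathfrak C_{\mathcal S}+\frac{214M}{\sqrt n}+3M\sqrt{\frac{\log(2/\delta)}{2n}}.$$

**(b)** *Suppose that $\|x\|_q\le X$ almost surely. Let $\hat\pi$ be the smaller of the two label frequencies in $\mathcal S$, and put $\kappa=\hat\pi^{-1}\sqrt{\log(4/\delta)/(2n)}$. With probability at least $1-\delta$, if $\hat\pi>0$, then all such $(r,f)$ and $\Delta$ satisfy*
$$\widetilde R_{\rm conv}\le(1+\kappa)\widehat R_{\rm conv}+2\mathfrak C_{\mathcal S}+7\kappa L_0WX.$$

Appendix B contains the proof. In part (a), what remains of the attack term has the same order as the confidence term. Part (b) shows that the dimension and the radius also disappear without truncation.

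For example, take $p=2$ and $\|x\|_2\le X$. At fixed confidence, the sample size that guarantees a gap of at most $\eta$ falls from order $(1+L_0^2W^2(X^2+\varepsilon^2d))/\eta^2$ to order $(1+L_0^2W^2X^2)/\eta^2$. We have not optimized the constant 107. For a given attack, (2) and (4) bound the same quantity, so the smaller one may always be used.

**Remark 1 (The coefficient 2 is optimal).** Take $p=\infty$, $W=1$, $\alpha=2$, $\Phi(u)=\Psi(u)=(1+u)_+$ and $y\equiv1$. Let $x=(5/8,\ e_j/8)$ with $j$ uniform on $\{1,\dots,n^2\}$. Use an $\ell_\infty$ attack with $0<\varepsilon d\le1/2-c$.

Set $\theta=0$. Let $\zeta(\pm1)=-\gamma$ equal $-1$ in the first coordinate and at every sampled $j$, and $+1$ elsewhere. The loss is $1/4+c+\varepsilon d$ at sampled points and $1/2+c+\varepsilon d\le1$ at the others. Hence the gap is at least $(1-1/n)/4$, with or without truncation.

On the other hand, $\mathfrak C_{\mathcal S}\le(1+\beta c)(1+5/\sqrt n)/8$, and the last two terms of (1) are $O(n^{-1/2})$. Letting $n\to\infty$ and then $\beta\to0$ rules out every coefficient of $\mathfrak C_{\mathcal S}$ below 2.

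### 3.3 Generalization Error Bounds for Neural Networks

We now drop the relaxation. With $[u]_0^1=\min(1,\max(0,u))$, define
$$\mathcal L_{\rm ramp}=\max\Big\{\big[1+\alpha\min(r(x),-yf(x))\big]_0^1,\ c\,\big[1-\beta r(x)\big]_0^1\Big\},$$
and let $\widetilde{\mathcal L}_{\rm ramp}$ be its exact supremum over $x+\Delta$. This loss lies between $\mathcal L_{0\text{-}1\text{-}c}$ and the maximum hinge loss $\max(1+\frac\alpha2(r-yf),\,c(1-\beta r),\,0)$ used to train ATRO.

We consider models of the form $(r,f)(x)=h(Vx)$.

- The first layer $V$ ranges over a bounded set $\mathcal V\subset\mathbb R^{k\times d}$, where $k\ge2$.
- The map $h=(h_1,h_2)$ ranges over a set $\mathcal H$ of bias-free feed-forward ReLU networks. They share an architecture with $P$ weights and $U$ ReLU units.
- Both $h_1$ and $h_2$ are $B$-Lipschitz in the Euclidean norm.

Linear models are the case where $k=2$, $P=U=0$ and $h$ is the identity. Biases can be represented by a constant feature that is not attacked. Put
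$$\lambda=B\max(\alpha,\beta),\qquad D=\max_i\sup_{V\in\mathcal V}\|Vx_i\|_2,\qquad\Lambda=1+\lambda D,$$
$$\Gamma=(P+k^2)(U+k^2),\qquad\mathfrak R_{\mathcal S}(\mathcal V)=\frac1n\mathbb E\sup_{V\in\mathcal V}\sum_{i\le n,\,l\le k}\sigma_{il}(Vx_i)_l.$$
None of these quantities involves the attack, and $P$ does not count the $kd$ entries of $V$.

**Theorem 2.** *In each of the two cases below, with probability at least $1-\delta$, all $V\in\mathcal V$, all $h\in\mathcal H$ and all admissible $\Delta$ satisfy*
$$\widetilde R_{0\text{-}1\text{-}c}\le\widetilde R_{\rm ramp}\le\widehat R_{\rm ramp}+4\lambda\,\mathfrak R_{\mathcal S}(\mathcal V)+\mathcal E+C\sqrt{\frac{\Gamma\log(2\Lambda)}n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

**(a)** *Let $1<s\le\infty$ have conjugate exponent $\nu$. Every linear image of an $\ell_s$ ball is admissible, and*
$$\mathcal E=C_s\,k^{3+\nu}\,\Lambda^{1-1/(k+2)}\,n^{-1/2}.$$

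**(b)** *Every compact convex $\Delta=-\Delta$ is admissible, and*
$$\mathcal E=C_k\times\begin{cases}\Lambda^{(k-1)/4}\,n^{-1/2},&k\le4,\\ \Lambda\,n^{-1/2}\log(2n),&k=5,\\ \Lambda\,n^{-2/(k-1)},&k\ge6.\end{cases}$$

Appendix C contains the proof. Part (a) includes $\ell_\infty$ attacks of every radius. For linear models, part (b) shows that a joint attack in any norm contributes only $O(\Lambda^{1/4}/\sqrt n)$.

The next theorem shows that the slower rate in part (b) does occur.

**Theorem 3.** *Fix $k\ge6$, $p\in[1,\infty]$ and $\alpha=\beta=1$. Let $h(z)=(\min_{l<k}z_l,\,-z_k)$, and let $\mathcal V$ consist of the matrices whose rows have $\ell_p$ norm at most 2. For every $n$ there are a dimension $d$, an $\ell_1$ attack and a distribution such that every sample satisfies*
$$\Lambda\le1+2k,\qquad\mathfrak R_{\mathcal S}(\mathcal V)\le\frac{2k^{3/2}}{\sqrt n},\qquad\sup_{V\in\mathcal V}\big(\widetilde R_{\rm ramp}-\widehat R_{\rm ramp}\big)\ge C_k^{-1}n^{-2/(k-1)}.$$

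Appendix D contains the proof. This model is a linear classifier guarded by $k-1$ linear rejection functions. The map $h$ is a bias-free ReLU network with $B=1$ whose size depends only on $k$. Hence Theorem 2(b) has the optimal order in $n$ for $k\ge6$, and Theorem 2(a) cannot be extended to $s=1$.

**Remark 2 (What the attack still costs).** Our bounds control the difference between the adversarial test and training risks. A strong attack can still make the training risk large, or make large weights necessary. The results are therefore compatible with sample complexity separations such as that of Schmidt et al. (2018).

## 4 Conclusion

For linear models, the attack term in the ATRO bound can be replaced by an absolute constant over $\sqrt n$, with no increase in the leading term. A bound free of the dimension and the radius also holds for the exact loss of ReLU networks. Its rate is $n^{-1/2}$ for every $\ell_s$ attack with $s>1$ and can be slower for $s=1$. We leave open the best dependence on the network size and the logarithmic factor at $k=5$.

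## Appendix A. Known Results Used in the Proofs

Our classes consist of continuous functions, so suprema may be taken over countable dense subsets. Scalar functions act on vectors coordinatewise.

**Proposition 1.** Let $u,t$ be bounded $\mathbb R^n$-valued maps on an index set, and let $w$ be a bounded real function on that set.

1. *(Mohri et al., 2018, Theorem 3.3.)* Suppose that $\mathcal G$ takes values in an interval of length $M$. With probability at least $1-\delta$, the mean of every $g\in\mathcal G$ exceeds its sample mean by at most $2\mathfrak R_{\mathcal S}(\mathcal G)+3M\sqrt{\log(2/\delta)/(2n)}$.
2. *(Contraction; Meir and Zhang, 2003, Lemma 5.)* If $|u_i(a)-u_i(a')|\le|t_i(a)-t_i(a')|$ for all $i,a,a'$, then
$$\mathbb E\sup_a\{\langle\sigma,u(a)\rangle+w(a)\}\le\mathbb E\sup_a\{\langle\sigma,t(a)\rangle+w(a)\}.$$
3. *(Boucheron et al., 2013, Theorems 3.1 and 6.7.)* Let $Z=\sup_a\{\langle\sigma,u(a)\rangle+w(a)\}$ and $v=\sup_a\|u(a)\|_2^2$. Then $\operatorname{Var}Z\le2v$, and $\mathbb P(Z>\mathbb EZ+z)\le e^{-z^2/(8v)}$ for $z>0$.
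4. *(Szarek, 1976.)* For $z\in\mathbb R^n$, $\mathbb E|\langle\sigma,z\rangle|\ge\|z\|_2/\sqrt2$.
5. *(Maurer, 2016.)* If vector-valued maps $\varphi_i$ satisfy $|u_i(a)-u_i(a')|\le\|\varphi_i(a)-\varphi_i(a')\|_2$ for all $i,a,a'$, then
$$\mathbb E\sup_a\langle\sigma,u(a)\rangle\le\sqrt2\,\mathbb E\sup_a\sum_{i,l}\sigma_{il}\varphi_i(a)_l.$$

**Proposition 2.**

1. *(Volume bound.)* For $0<\rho\le4$, the unit ball and the unit sphere of any norm on $\mathbb R^k$ each contain a $\rho$-net of size at most $(4/\rho)^k$.
2. *(Auerbach's lemma.)* Every norm on $\mathbb R^k$ lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$ in a suitable basis.
3. *(Bronshtein, 1976.)* For $k\ge2$ and $0<\eta\le1$, the compact convex subsets of the Euclidean unit ball of $\mathbb R^k$ have a Hausdorff $\eta$-net of size at most $\exp(C_k\eta^{-(k-1)/2})$.
4. *(Warren's bound; see Goldberg and Jerrum, 1995.)* Any $J$ polynomials of degree at most $g\ge1$ in $N$ real variables realize at most $(8egJ)^N$ sign vectors in $\{-,0,+\}^J$.

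## Appendix B. Proof of Theorem 1

For a bounded set $T\subset\mathbb R^n$, put $\mathsf R(T)=\mathbb E\sup_{t\in T}\langle\sigma,t\rangle$. We first show that contraction by a bounded monotone function leaves a slack proportional to $\|t\|_2$. The idea of splitting the identity map into pieces with independent signs comes from the chopping maps of Talagrand (2014).

**Lemma 1.** *Let $T=-T$ be bounded, and let $\phi:\mathbb R\to[0,1]$ be nondecreasing and 1-Lipschitz. Then*
$$\mathbb E\sup_{t\in T}\Big\{\langle\sigma,\phi(t)\rangle+\frac{\|t\|_2}{\sqrt2}\Big\}\le\mathsf R(T)+3\sqrt{n/2}.$$

*Proof.* Define
$$\psi(x)=\int_0^x\max\{\phi'(z),\phi'(-z)\}\,dz,\qquad\chi(x)=x-\psi(x).$$
Both functions are odd, and $|\psi|\le\int_{\mathbb R}\phi'\le1$. Since $0\le\phi'\le\psi'\le1$ almost everywhere, the increments of $\psi$ dominate those of $\phi$, and both $\psi+\chi$ and $\psi-\chi$ are 1-Lipschitz.

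Let $\sigma'$ be an independent copy of $\sigma$, and put
$$A_\pm(\sigma,\sigma')=\sup_{t\in T}\{\langle\sigma,\psi(t)\rangle\pm\langle\sigma',\chi(t)\rangle\}.$$
The vector $(\sigma_i\sigma_i')_i$ is independent of $\sigma$, and $A_+=\sup_t\sum_i\sigma_i(\psi+\sigma_i\sigma_i'\chi)(t_i)$. Conditioning on this vector and applying Proposition 1(2) gives $\mathbb EA_+\le\mathsf R(T)$.

Replacing $t$ by $-t$ shows that $A_-(\sigma,\sigma')=A_+(-\sigma,\sigma')$. Given $\sigma'$, the two variables therefore have the same mean. By Proposition 1(3), each has conditional variance at most $2n$. Hence
$$\mathbb E\max(A_+,A_-)=\mathbb EA_++\tfrac12\mathbb E|A_+-A_-|\le\mathsf R(T)+\sqrt{2n}.$$

On the other hand, $\max(A_+,A_-)=\sup_t\{\langle\sigma,\psi(t)\rangle+|\langle\sigma',\chi(t)\rangle|\}$. Move the expectation over $\sigma'$ inside the supremum, and use Proposition 1(4) with $\|\chi(t)\|_2\ge\|t\|_2-\sqrt n$. This gives
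$$\mathbb E\sup_{t\in T}\Big\{\langle\sigma,\psi(t)\rangle+\frac{\|t\|_2}{\sqrt2}\Big\}\le\mathsf R(T)+\sqrt{2n}+\sqrt{n/2}.$$
By Proposition 1(2), we may replace $\psi$ by $\phi$. ∎

The slack pays for a union bound over all offsets.

**Lemma 2 (Contraction with a free offset).** *Let $T=-T\subset\mathbb R^n$ be bounded, and let $\phi:\mathbb R\to[0,M]$ be nondecreasing and $\lambda$-Lipschitz. Then*
$$\mathbb E\sup_{t\in T,\ b\in\mathbb R}\ \sum_{i=1}^n\sigma_i\phi(t_i+b)\le\lambda\,\mathsf R(T)+44M\sqrt n.$$

*Proof.* By rescaling $\phi$ and $T$, assume that $M=\lambda=1$.

*Reduction to integer offsets.* The set $T'=T+[-\frac12,\frac12]\mathbf 1$ is symmetric, and $\mathsf R(T')\le\mathsf R(T)+\sqrt n/2$. For integers $l\ge1$, let
$$T_l=\{t\in T':\ l-1\le\|t\|_2/\sqrt n<l\},$$
and discard the empty sets. For $j\in\mathbb Z$, define
$$Z_{j,l}=\sup_{t\in T_l}\sum_i\sigma_i\big(\phi(t_i+j)-\phi(j)\big),\qquad v_{j,l}=\sup_{t\in T_l}\frac1n\sum_i\big(\phi(t_i+j)-\phi(j)\big)^2\le1.$$
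Since $0\le\phi(j)\le1$ and $\mathbb E(\sum_i\sigma_i)_+\le\sqrt n/2$, the quantity to be bounded is at most $\mathbb E\sup_{j,l}Z_{j,l}+\sqrt n/2$.

*Means.* Lemma 1, applied to $T'$ and $\phi(\cdot+j)$, gives
$$\mathbb EZ_{j,l}\le\mathsf R(T')+(4-l)\sqrt{n/2}.\tag{5}$$

*Variances.* Fix $x\in(0,1]$, and let $m=\lceil l\sqrt{2/x}\,\rceil\le2l\sqrt{2/x}$. A vector in $T_l$ has at most $nx/2$ coordinates of absolute value greater than $m$. Therefore
$$v_{j,l}\le x/2+w_j^2,\qquad w_j=\phi(j+m)-\phi(j-m).$$
By telescoping, $\sum_jw_j\le2m$. If $v_{j,l}>x$, then $w_j>\sqrt{x/2}$, and this happens for at most $2m\sqrt{2/x}\le8l/x$ values of $j$. It follows that
$$\sum_{j\in\mathbb Z}v_{j,l}^2=\int_0^12x\,\#\{j:v_{j,l}>x\}\,dx\le16\,l.\tag{6}$$

*Union bound.* Proposition 1(3) and the inequality $e^{-x}\le4e^{-2}x^{-2}$ give, for $z>0$,
$$\mathbb E\big(Z_{j,l}-\mathbb EZ_{j,l}-z\sqrt n\big)_+\le\sqrt n\int_z^\infty e^{-x^2/(8v_{j,l})}\,dx\le\frac{12\,v_{j,l}^2\sqrt n}{z^3}.$$
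Let $\Theta=\mathsf R(T')+32\sqrt{n/2}$. By (5), $\Theta-\mathbb EZ_{j,l}\ge(28+l)\sqrt{n/2}$. Together with (6), this gives
$$\mathbb E\sup_{j,l}Z_{j,l}\le\Theta+\sum_{j,l}\mathbb E(Z_{j,l}-\Theta)_+\le\Theta+\sqrt n\sum_{l\ge1}\frac{384\sqrt2\,l}{(28+l)^3}\le\Theta+\frac{384\sqrt2}{28}\sqrt n.$$
The claim follows because $1+32/\sqrt2+384\sqrt2/28<44$. ∎

We can now prove the theorem.

*Proof of Theorem 1.* Let $n_y$ be the number of sample points with label $y$, and put $n_0=n$. Define the symmetric sets
$$T_y=\{(y\langle x_i,\zeta\rangle)_{i:y_i=y}:\|\zeta\|_p\le W\}\quad(y=\pm1),\qquad T_0=\{(-\langle x_i,\theta\rangle)_{i\le n}:\|\theta\|_p\le W\}.$$
The vectors $\zeta(1)$ and $\zeta(-1)$ vary independently, so
$$\frac{\alpha L}2\big(\mathsf R(T_1)+\mathsf R(T_{-1})\big)+\beta cL\,\mathsf R(T_0)=n\,\mathfrak C_{\mathcal S}.\tag{7}$$

**(a)** Put $\phi_1(u)=\min(\Phi(\alpha u/2),M)$ and $\phi_0(u)=\min(c\Psi(\beta u),M)$. By (3),
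$$\widetilde{\mathcal L}_M=\min\big\{\phi_1(y\langle x,\zeta(y)\rangle+b_y)+\phi_0(-\langle x,\theta\rangle+b_0),\ M\big\}.$$
Remove the outer minimum by Proposition 1(2). Then split the supremum into three parts: $\phi_1$ on each label class, and $\phi_0$ on the whole sample. Lemma 2 applies to each part, and (7) gives
$$n\,\mathfrak R_{\mathcal S}\big(\{\widetilde{\mathcal L}_M\}\big)\le n\,\mathfrak C_{\mathcal S}+44M\big(\sqrt{n_1}+\sqrt{n_{-1}}+\sqrt n\big)\le n\,\mathfrak C_{\mathcal S}+107M\sqrt n.$$
The risk bound follows from Proposition 1(1).

**(b)** Put $D_0=WX$. Let $\phi$ be nonnegative, nondecreasing, convex and $\lambda$-Lipschitz. Then
$$\phi(u)=\phi(-\infty)+\int(u-z)_+\,\mu(dz)$$
for a nonnegative measure $\mu$ of mass at most $\lambda$. For $|t|\le D_0$, the value of $(t+b)_+-b_+$ does not change when $b$ is projected onto $[-D_0,D_0]$. Hence, for $j\in\{-1,0,1\}$,
$$\begin{aligned}\mathbb E\sup_{t\in T_j,\,b\in\mathbb R}\sum_i\sigma_i\big(\phi(t_i+b)-\phi(b)\big)&\le\lambda\,\mathbb E\sup_{t\in T_j,\,|b|\le D_0}\sum_i\sigma_i\big((t_i+b)_+-b_+\big)\\&\le\lambda\big(\mathsf R(T_j)+\tfrac32D_0\sqrt{n_j}\big).\end{aligned}$$
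In the last step, the term $-b_+$ contributes at most $D_0\sqrt{n_j}/2$, and Proposition 1(2) bounds the rest.

Let $m_y\ge0$ be the value of $\widetilde{\mathcal L}_{\rm conv}$ at the input $0$ with label $y$. Write $\widetilde{\mathcal L}_{\rm conv}=m_y+g(x,y)$, so that $|g|\le L_0D_0$. By the last display and (7), the class of all such $g$ has complexity at most $\mathfrak C_{\mathcal S}+3L_0D_0/\sqrt{2n}$.

Put $\eta=\sqrt{\log(4/\delta)/(2n)}$, so that $1/\sqrt{2n}\le\eta\le\kappa/2$. By Proposition 1(1), with probability at least $1-\delta/2$, the mean of every $g$ exceeds its sample mean by at most
$$2\mathfrak C_{\mathcal S}+12\eta L_0D_0\le2\mathfrak C_{\mathcal S}+6\kappa L_0D_0.$$

Let $\pi_y$ be the probability of the label $y$. By Hoeffding's inequality, $|\pi_y-n_y/n|\le\eta$ for both labels with probability at least $1-\delta/2$. In that case,
$$\sum_y\Big(\pi_y-\frac{n_y}n\Big)m_y\le\kappa\sum_y\frac{n_y}n\,m_y\le\kappa\big(\widehat R_{\rm conv}+L_0D_0\big).$$
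Adding the last two bounds proves (b). ∎

## Appendix C. Proof of Theorem 2

Let $F_h(z,y)$ be the ramp loss of the scores $h(z)$. For a compact set $K\subset\mathbb R^k$, define
$$G_{h,K}(u,y)=\max_{v\in K}F_h(u+v,y)\qquad\text{on }\Omega=\{\|u\|_2\le D\}\times\{\pm1\}.$$
These functions take values in $[0,1]$ and are $\lambda$-Lipschitz in $u$. At the sample points, $\widetilde{\mathcal L}_{\rm ramp}=G_{h,V\Delta}(Vx_i,y_i)$.

The set $V\Delta$ may be arbitrarily large. We write it as a linear image of a normalized shape and cover the shapes and the linear maps separately. The first lemma shows that relative accuracy in the shape is enough. It uses the fact that scaling up the scores cannot increase a ramp loss, which Wang et al. (2026) also use for linear classifiers.

**Lemma 3.** *If $K'\subset e^\eta K$ with $\eta\ge0$, then $G_{h,K'}\le G_{h,K}+\Lambda\eta$ on $\Omega$.*

*Proof.* Let $\rho=e^\eta$. We have $[1+\rho t]_0^1\le[1+t]_0^1$ for every real $t$, and $h$ is positively homogeneous. Hence $F_h(\rho z,y)\le F_h(z,y)$. For $v\in K$, it follows that
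$$F_h(u+\rho v,y)\le F_h(u/\rho+v,y)\le F_h(u+v,y)+\lambda D(1-e^{-\eta})\le G_{h,K}(u,y)+\Lambda\eta.\qquad∎$$

Let $H_K(\xi)=\max_{v\in K}\langle\xi,v\rangle$. Let $\mathcal K$ be the family of symmetric convex bodies with $\|\xi\|_\infty\le H_K(\xi)\le\|\xi\|_1$ for all $\xi$. Let $\mathcal K_s$ consist of the members of $\mathcal K$ that are linear images of an $\ell_s$ ball of any dimension.

Every admissible $\Delta$ satisfies
$$V\Delta=AK\quad\text{for some }A\in\mathbb R^{k\times k},\tag{8}$$
with $K\in\mathcal K_s$ in case (a) and $K\in\mathcal K$ in case (b). To see this, let the columns of $V'$ be a basis of the orthogonal complement of the span of $V\Delta$. In case (a), write $V\Delta=V''\mathbb B_s$ and form $[V''\,|\,V']\mathbb B_s$. In case (b), form $V\Delta+V'\mathbb B_2$. Either set is a symmetric convex body whose orthogonal projection onto that span is $V\Delta$. Proposition 2(2), applied to its support function, normalizes it by an invertible linear map.

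We measure the distance between shapes by
$$\mathsf d(K,K')=\sup_{\xi\ne0}\big|\log\big(H_K(\xi)/H_{K'}(\xi)\big)\big|.$$
Thus $\mathsf d(K,K')\le\eta$ means $e^{-\eta}K\subset K'\subset e^\eta K$. The next proof combines Maurey's sampling argument with a partition of the sphere, as in the approximation of zonoids by Bourgain and Lindenstrauss (1988).

**Lemma 4.** *For $0<\eta\le1$, the families $\mathcal K_s$ (with $s>1$) and $\mathcal K$ contain $\eta$-nets for $\mathsf d$ whose log-cardinalities are at most*
$$C_sk^{4+2\nu}\eta^{-2(k+1)/(k+2)}\qquad\text{and}\qquad C_k\eta^{-(k-1)/2},$$
*respectively.*

*Proof.* For $K\in\mathcal K$, we have $k^{-1/2}\le H_K\le k^{1/2}$ on the Euclidean unit sphere. So $\mathsf d$ is at most $\sqrt k$ times the Hausdorff distance, and the second bound follows from Proposition 2(3).

Now let $K\in\mathcal K_s$ be the image of $\mathbb B_s$ under a matrix with columns $v_j$. Then $H_K(\xi)^\nu=\sum_j|\langle\xi,v_j\rangle|^\nu$. Since $H_K(e_l)=1$ for each $l$, we have $\sum_j\|v_j\|_\nu^\nu=k$. Let $S_s,S_\nu$ be the unit spheres of $\ell_s^k,\ell_\nu^k$. Then
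$$H_K^\nu=k\,Y_\mu,\qquad Y_\mu=\int g_v\,\mu(dv),\qquad g_v(\xi)=|\langle\xi,v\rangle|^\nu,$$
for a probability measure $\mu$ on $S_\nu$. On $S_s\times S_\nu$, the function $g_v(\xi)$ takes values in $[0,1]$ and is $\nu$-Lipschitz in each variable. On $S_s$, we also have $Y_\mu\ge k^{-1-\nu/s}=k^{-\nu}$.

Put
$$\omega=\eta k^{-\nu}/14,\qquad Q=\omega^{-2k/(k+2)},\qquad\tau=4\omega^{2/(k+2)},\qquad\ell=\log(4\nu/\omega),$$
so that $\tau^2=16Q\omega^2$. Choose a $\tau$-net $\mathcal N$ of $S_\nu$ with $|\mathcal N|\le Q$, and let $\pi$ map each point of $S_\nu$ to a nearest point of $\mathcal N$. Also choose $(\omega/\nu)$-nets $\mathcal M\subset S_\nu$ and $\mathcal M'\subset S_s$ of size at most $e^{k\ell}$.

At a uniform cost of $\omega$ on $S_s$, we may assume that $\mu$ is supported on $\mathcal M$. Write
$$Y_\mu=\int g_{\pi v}\,\mu(dv)+\int(g_v-g_{\pi v})\,\mu(dv).$$

The first integral is determined by a probability vector on $\mathcal N$. Using an $\omega$-net in $\ell_1$, we see that it lies within $\omega$ of one of at most $e^{Q\ell}$ fixed functions.

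The second integrand is bounded by $\nu\tau$ and is $2\nu$-Lipschitz in $\xi$. Average it over $m=\lceil64\nu^2kQ\ell\rceil$ independent draws from $\mu$. By Hoeffding's inequality, the error exceeds $\omega$ somewhere on $\mathcal M'$ with probability at most
$$2e^{k\ell}\exp\Big(-\frac{m\omega^2}{2\nu^2\tau^2}\Big)\le2e^{-k\ell}<1.$$
Some average therefore has error at most $\omega$ on $\mathcal M'$, and hence at most $5\omega$ on $S_s$. There are at most $e^{mk\ell}$ possible averages.

The functions $Y_\mu$ are thus covered by $\exp(C\nu^2k^2Q\ell^2)$ uniform balls of radius $7\omega$. Two bodies whose functions lie in the same ball have $\mathsf d\le14\omega k^\nu=\eta$. The first bound now follows from $Q\le196k^{2\nu}\eta^{-2k/(k+2)}$ and $\ell\le C_sk\,\eta^{-1/(k+2)}$. ∎

The matrix $A$ in (8) is unbounded, so we handle it by counting sign patterns. Gourdeau (2023) uses such counting for robust losses in the input space. Here it takes place in $\mathbb R^k$.

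**Lemma 5.** *Fix $K\in\mathcal K$ and $0<\eta\le1$. The class $\{G_{h,AK}:h\in\mathcal H,\ A\in\mathbb R^{k\times k}\}$ can be partitioned into at most $\exp(C\Gamma\log(2\Lambda/\eta))$ sets of uniform diameter at most $\eta$ on $\Omega$.*

*Proof.* Put $\omega=\eta/8$ and $\rho=\omega/\Lambda$. Let $\mathcal N$ be a $\rho$-net of the unit sphere of the norm $H_K$, and let $\mathcal U$ be a $\rho D$-net of $\{\|u\|_2\le D\}$. Both may be taken of size at most $(4/\rho)^k$.

Define $K_0=\{v:\langle\xi,v\rangle\le1\text{ for all }\xi\in\mathcal N\}$. If $\|\cdot\|_K$ is the norm with unit ball $K$, every $v\in K_0$ satisfies $\|v\|_K\le1+\rho\|v\|_K$. Hence $K\subset K_0\subset e^{2\rho}K$, and Lemma 3 gives
$$0\le G_{h,AK_0}-G_{h,AK}\le2\omega.$$

Group the pairs $(h,A)$ by the truth values of the statements
$$G_{h,AK_0}(u,y)\ge\tau,\qquad u\in\mathcal U,\quad y=\pm1,\quad\tau\in\omega\mathbb Z\cap(0,1].$$
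Within a group, the functions $G_{h,AK_0}$ differ by at most $\omega$ on $\mathcal U\times\{\pm1\}$, and so by at most $3\omega$ on $\Omega$. The functions $G_{h,AK}$ then differ by at most $5\omega\le\eta$. It remains to count the groups.

Such a statement holds exactly when, for some $v\in K_0$, the point $z=u+Av$ satisfies one of the following alternatives:

- $\alpha h_1(z)\ge\tau-1$ and $-\alpha yh_2(z)\ge\tau-1$;
- $\tau\le c$ and $-\beta h_1(z)\ge\tau/c-1$.

Fix an alternative and one of the $2^U$ activation patterns. Active units are required to have a nonnegative input and inactive units a nonpositive input. We obtain a system $Nv\le b$ of at most $m=|\mathcal N|+U+2$ linear inequalities. Its entries are polynomials of degree at most $U+2$ in the $P+k^2$ parameters of $(h,A)$.

The solution set lies in the bounded set $K_0$, so it is nonempty exactly when it has a vertex. This means that some set $I$ of $k$ rows has $\det N_I\ne0$ and, for all $i$,
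$$b_i-N_iN_I^{-1}b_I=\det\begin{pmatrix}N_I&b_I\\N_i&b_i\end{pmatrix}\Big/\det N_I\ \ge\ 0.$$
Solvability is therefore determined by the signs of at most $2m^{k+1}$ polynomials of degree at most $g=(k+1)(U+2)$.

Over all statements, alternatives and patterns, there are at most $J=2^{U+3}|\mathcal U|\,m^{k+1}/\omega$ polynomials. We have
$$\log(8egJ)\le C\big(U+k\log(U+2)+k^2\log(2\Lambda/\eta)\big)\le C(U+k^2)\log(2\Lambda/\eta).$$
Proposition 2(4) completes the count. ∎

The last lemma is a form of the chain rule of Chu and Raginsky (2023, Theorem 2). We give a direct proof to obtain an explicit leading constant.

**Lemma 6.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions on $\Omega$ that are $\lambda$-Lipschitz in $u$. Suppose that, for each $j\ge1$, it has a partition into $N_j$ cells of uniform diameter at most $2^{-j}$. Then, for every integer $J\ge1$,*
$$\mathfrak R_{\mathcal S}\big(\{G(Vx,y):G\in\mathcal G,\ V\in\mathcal V\}\big)\le2\lambda\,\mathfrak R_{\mathcal S}(\mathcal V)+2^{-J}+\frac4{\sqrt n}\sum_{j=1}^J2^{-j}\sqrt{\log N_j}.$$

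*Proof.* Replace each $G$ by a fixed representative of its cell at level $J$. This costs at most $2^{-J}$.

Assign orthonormal vectors to the cells of all levels, and let $e_j(G)$ be the vector of the level-$j$ cell containing $G$. Put $E(G)=\sqrt2\sum_{j\le J}2^{-j}e_j(G)$. If two representatives are first separated at level $j$, then
$$\|G-G'\|_\infty\le2^{1-j}\le\|E(G)-E(G')\|_2.$$
So Proposition 1(5) applies with $\varphi_i(G,V)=\sqrt2\,(\lambda Vx_i,\ E(G))$.

The first block contributes $2\lambda\mathfrak R_{\mathcal S}(\mathcal V)$. The expected maximum of $N_j$ sums of $n$ signs is at most $\sqrt{2n\log N_j}$. Level $j$ therefore contributes at most $4\cdot2^{-j}\sqrt{(\log N_j)/n}$. ∎

*Proof of Theorem 2.* Let $\mathcal G$ consist of all $G_{h,V\Delta}$, and let $\eta=2^{-j}$. In (8), replace $K$ by a nearest element of an $\eta/(4\Lambda)$-net from Lemma 4. By Lemma 3, this changes $G_{h,AK}$ by at most $\eta/4$. Apply Lemma 5 at scale $\eta/2$ to each element of the net. We obtain a partition of $\mathcal G$ into $N_j$ cells of diameter at most $2^{-j}$, where
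$$\sqrt{\log N_j}\le C\sqrt{\Gamma\log(2^{j+1}\Lambda)}+\begin{cases}C_sk^{2+\nu}(2^j\Lambda)^{1-1/(k+2)}&\text{in case (a)},\\ C_k(2^j\Lambda)^{(k-1)/4}&\text{in case (b)}.\end{cases}$$

Insert this into Lemma 6. The first summand contributes at most $C\sqrt{\Gamma\log(2\Lambda)/n}$. The second, together with $2^{-J}$, gives $\mathcal E$ under the following choices of $J$.

- In case (a), let $J\to\infty$ and use $\sum_j2^{-j/(k+2)}\le Ck$.
- In case (b) with $k\le4$, let $J\to\infty$.
- In case (b) with $k=5$, take $J=\lceil\log_2(2n)\rceil$.
- In case (b) with $k\ge6$, put $\eta_*=\Lambda n^{-2/(k-1)}$. If $\eta_*\ge1$, the complexity is trivially at most $\eta_*$. Otherwise take $2^{-J}\le\eta_*<2^{1-J}$. The geometric sum then contributes at most $C_k\eta_*$.

Proposition 1(1), applied to the class of losses $\widetilde{\mathcal L}_{\rm ramp}$, gives the theorem. ∎

## Appendix D. Proof of Theorem 3

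The construction adapts the packing of convex sets by spherical caps (Dudley, 1974).

*The distribution.* Put $m=2n$ and $\tau=a_kn^{-1/(k-1)}$, where $0<a_k\le1$. Take a maximal $\tau$-separated subset of the nonnegative part of the Euclidean unit sphere of $\mathbb R^k$ that contains $e_1,\dots,e_k$. By maximality it is a $\tau$-net. Comparing surface areas shows that, for small enough $a_k$, it contains $m$ further points $\xi_1,\dots,\xi_m$.

Let $d=(k+1)m$, $\Delta=m^{1/p}\mathbb B_1$ and $y\equiv1$. Let $x$ be uniform on the points
$$x^{(j)}=-m^{-1/q}\big(\underbrace{\xi_j,\dots,\xi_j}_{m\text{ copies}},\ \underbrace{0,\dots,0}_{m\text{ zeros}}\big),\qquad j=1,\dots,m.$$

*The clean quantities.* We have $\|x^{(j)}\|_q=\|\xi_j\|_q\le\sqrt k$. This gives $D\le2k$, and so $\Lambda\le1+2k$. If $x_i=x^{(j_i)}$, then
$$\mathfrak R_{\mathcal S}(\mathcal V)=\frac{2k}n\,\mathbb E\Big\|\sum_i\sigma_i\xi_{j_i}\Big\|_q\le\frac{2k^{3/2}}{\sqrt n}.$$

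*The model.* Let $I$ be the set of indices $j$ that do not occur in the sample, and put
$$V=m^{-1/p}\big[\underbrace{\mathrm{Id}_k,\dots,\mathrm{Id}_k}_{m\text{ copies}}\ \big|\ \mathbb 1_{1\in I}\,\xi_1,\dots,\mathbb 1_{m\in I}\,\xi_m\big].$$
Its rows have $\ell_p$ norm at most $2^{1/p}\le2$. Moreover,
$$Vx^{(j)}=-\xi_j,\qquad V\Delta=\operatorname{conv}\{\pm e_l,\ \pm\xi_i:\ l\le k,\ i\in I\}.$$
At a first-layer output $z$, we have $\min(r,-yf)=\min_{l\le k}z_l$.

*The gap.* Let $\ell_j$ be the adversarial ramp loss at $x^{(j)}$. If $j\in I$, the attacker can reach $z=0$, so $\ell_j=1$.

If $j\notin I$, separation and nonnegativity give $\langle\xi_j,v\rangle\le1-\tau^2/2$ for every $v\in V\Delta$. Every reachable point $z=v-\xi_j$ therefore satisfies
$$\min_lz_l\le\frac{\langle\xi_j,z\rangle}{\|\xi_j\|_1}\le-\frac{\tau^2}{2\sqrt k}.$$
Since $c<1/2$, this gives $\ell_j\le1-\tau^2/(2\sqrt k)$.

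Let $n_j$ be the multiplicity of $x^{(j)}$ in the sample. For $j\notin I$ we have $n_j\ge1$, so $n_j/n-1/m\ge n_j/(2n)$. We conclude that
$$\widetilde R_{\rm ramp}-\widehat R_{\rm ramp}=\sum_{j\notin I}\Big(\frac{n_j}n-\frac1m\Big)(1-\ell_j)\ge\frac{\tau^2}{4\sqrt k}=\frac{a_k^2}{4\sqrt k}\,n^{-2/(k-1)}.\qquad∎$$
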